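# Dimension-Free Stability of Lattice Conditional Independence Models, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lattice conditional independence (LCI) models coincide with the Markov models of transitive acyclic digraphs (ADGs). We ask how far this equivalence extends to approximate independence. Suppose that every conditional independence specified by an ADG holds to within $\delta$ in squared Hellinger distance. If the ADG is transitive, with at most $d\ge1$ parents per vertex and at most $h$ vertices on any directed path, then the distribution lies within $2^{O(dh)}\delta$ of the model. This bound does not depend on the number of variables and requires no densities.

The exponential cannot be removed. For large $d$ and $h=2$ we construct a positive distribution on binary variables that has $\delta\le e^{-\Omega(d)}$, yet is nearly singular to every member of the model. For each fixed $h\ge2$ the optimal factor is therefore $2^{\Theta(d)}$. Nor can transitivity be dropped: an ADG is transitive if and only if its factor remains bounded when copies of the graph are glued along an ancestral set.

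## 1. Introduction: Approximate Markov Properties.

LCI models were developed by Andersson and Perlman (1991, 1993), who used them to obtain explicit likelihood inference from non-monotone missing data. Andersson, Madigan, Perlman, and Triggs [AMPT] (1997) identified them, with no assumption on densities, as the Markov models of transitive ADGs (TADGs). Their key step (Theorem 3.1) is that a distribution belongs to the model of a TADG as soon as it satisfies

$$A\perp B\mid A\cap B\quad\text{for all ancestral sets }A,B. \tag{1.1}$$

Data can support such statements only approximately, which raises the following question. *If each statement in (1.1) is nearly true, must the distribution be near the model?* Let $\kappa(D)$ denote the worst ratio between the distance to the model of $D$ and the largest distance to one of its independence statements (Definition 2.1).

The available bounds add up errors one vertex at a time. This is so for the chain rule for Kullback–Leibler divergence and for the approximate implications of Kenig (2021). It is also so for the Hellinger chain rule of Jayram (2009); see also Daskalakis and Pan (2017) and Foster *et al* (2024). The Hellinger chain rule gives $\kappa(D)=O(|V|)$ for every ADG with vertex set $V$. The only dimension-free bound of which we are aware concerns the graph with no edges, where it follows from the quantum product test of Harrow and Montanaro (2013).

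This paper has three purposes. Write $d\ge1$ for a bound on the number of parents of a vertex, and $h$ for the *height*, the largest number of vertices on a directed path.

The first purpose is a lower bound (Theorem 3.1). For large $d$ there is a TADG of height at most two, and a distribution $P$, such that every independence statement holds to within $e^{-\Omega(d)}$ while $P$ is at distance $1-e^{-\Omega(d)}$ from the model. Thus a test of any one statement needs exponentially many observations to have appreciable power against $P$. Yet a single observation distinguishes $P$ from any given member of the model.

The second is to show that this is the worst possible behavior at any fixed height. Every TADG satisfies $\kappa(D)\le2^{O(dh)}$, however many vertices it has (Theorem 5.1). Since $h\le d+1$ for a TADG, the number of parents alone suffices to bound $\kappa(D)$.

The third is to show that transitivity is responsible for this bound (Theorem 6.1). Any non-transitive ADG can be replicated, without changing $d$ or $h$, so that $\kappa$ grows linearly with the number of copies.

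The upper bound combines the Harrow–Montanaro test with an agreement theorem proved in Section 4. Its closest predecessors are the direct product theorem of Dinur and Steurer (2014) and the hypergraph agreement theorem of Dinur, Filmus, and Harsha (2017). Those results concern exact agreement on random subsets, and the latter leaves its dependence on the dimension unspecified. Ours concerns Hellinger agreement of kernels over an arbitrary LCI distribution, and has an explicit, singly exponential constant. The facts about Hellinger distance that we use are collected in the Appendix.

## 2. The Stability Constant of an Acyclic Digraph.

Let $D=(V,E)$ be an ADG, and let $\boldsymbol X=\times(\boldsymbol X_v\mid v\in V)$ be a product of standard Borel spaces. A set of vertices is *ancestral* if it contains the parents of its members, and $\mathrm{an}(A)$ is the smallest ancestral set containing $A$. The graph is *transitive* if $\mathrm{an}(v)=\mathrm{pa}(v)\cup\{v\}$ for all $v$.

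A *separation statement* is a relation $A\perp B\mid S$, for pairwise disjoint $A,B,S$, such that $S$ separates $A$ from $B$ in the moral graph $(D_{\mathrm{an}(A\cup B\cup S)})^{\mathrm m}$. The model $\mathbf M(D)$ consists of the distributions that satisfy all separation statements. Equivalently, it consists of those generated by drawing each variable in turn from a kernel that depends only on its parents (Lauritzen *et al* (1990)). The relations (1.1) are the *lattice statements*.

Write $H(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. The *defect* of a statement under $P$ is the infimum of $H(P,Q)$ over all $Q$ that satisfy it.

**Definition 2.1.** Let $\delta_D(P)$ be the largest defect of a separation statement (zero if there is none), and let
$$e_D(P):=\inf\{H(P,Q)\mid Q\in\mathbf M(D)\}.$$
The *stability constant* $\kappa(D)$ is the least $\kappa$ such that $e_D(P)\le\kappa\,\delta_D(P)$ for all $\boldsymbol X$ and all $P$.

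Markov equivalent ADGs have the same stability constant. For a TADG it does not matter which family of statements is used.

**Lemma 2.1.** If $D$ is transitive, then $\delta_D(P)$ equals the largest defect of a lattice statement.

**Proof.** Each nontrivial lattice statement is a separation statement ([AMPT], proof of Theorem 2.2). It remains to show that each separation statement $A\perp B\mid S$ follows from a single lattice statement.

Put $U=\mathrm{an}(A\cup B\cup S)$. Let $A^*$ consist of the vertices that can be reached from $A$ in $(D_U)^{\mathrm m}$ without meeting $S$. Let $A'$ be the union of those sets $\mathrm{an}(v)$, $v\in U$, that meet $A^*$, and let $B'$ be the union of the others. Both are ancestral, and $A'\cup B'=U$.

By transitivity each $\mathrm{an}(v)$ is complete in the moral graph. Hence $A'\subseteq A^*\cup S$, while $B'\cap A^*=\emptyset$. It follows that
$$A\subseteq A'\setminus B',\qquad B\subseteq B'\setminus A',\qquad A'\cap B'\subseteq S\subseteq A'\cup B'.$$
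So $A'\perp B'\mid A'\cap B'$ implies $A\perp B\mid S$, by weak union and decomposition. ∎

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. Transitive Acyclic Digraphs: an Exponential Lower Bound.

**Theorem 3.1.** There is an absolute constant $\gamma>0$ with the following property. For every sufficiently large $d$ there exist a TADG $D$, of height at most two and with at most $d$ parents per vertex, and a strictly positive distribution $P$ on binary variables, such that
$$\delta_D(P)\le e^{-\gamma d},\qquad e_D(P)\ge1-e^{-\gamma d}.$$

The construction uses the expander codes of Sipser and Spielman (1996). It exploits the known fact that their near-codewords fall into well-separated clusters (compare Anshu, Breuckmann, and Nirkhe (2023)). Each child will report the cluster that contains the input. The report almost never changes when a fixed set of non-parents is resampled, but it cannot be predicted from the parents.

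Let $m$ be large, and put $k_0=16\cdot3^8$ and $n=k_0m$. Assign to each *input* $i\in[n]$ a list of eight *checks* from $[m]$, with repetitions allowed. Define the linear map $\partial:\mathbb F_2^n\to\mathbb F_2^m$ by sending the $i$th unit vector to the sum of the unit vectors in its list. For $Y\subseteq[m]$, let $\mathrm{nb}(Y)$ be the set of inputs whose lists meet $Y$. The restriction of $\partial x$ to $Y$ depends only on $x_{\mathrm{nb}(Y)}$. Write $|\cdot|$ for Hamming weight.

**Lemma 3.1.** For an absolute constant $\alpha>0$, the lists can be chosen so that

(a) $|\partial z|\ge2|z|$ whenever $|z|\le\alpha m$;

(b) at least $2m$ inputs lie outside $\mathrm{nb}(Y)$ whenever $|Y|\le2m/3$.

**Proof.** Choose all entries independently and uniformly, and put $\alpha=(2^{19}ek_0)^{-1/2}$.

Fix $w\le\alpha m$ inputs and reveal their $8w$ entries in order. Each entry repeats an earlier one with conditional probability at most $8w/m$. If there are fewer than $3w$ repeats, then at least $2w$ checks occur exactly once. So (a) fails with probability at most
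$$\sum_{1\le w\le\alpha m}\Big(\frac{ek_0m}{w}\Big)^w2^{8w}\Big(\frac{8w}{m}\Big)^{3w}\le\sum_{w\ge1}4^{-w}=\frac13 .$$

For fixed $Y$ as in (b), the number of inputs outside $\mathrm{nb}(Y)$ is binomial with mean at least $16m$. By Chernoff's bound, (b) fails with probability at most $2^me^{-2m}<1/2$. ∎

**Proof of Theorem 3.1.** Put $m=\lfloor d/k_0\rfloor$, $r=\lfloor\alpha m\rfloor$, and $s=\lfloor r/16\rfloor$. Let $x$ be uniform on $\mathbb F_2^n$, and let $\mu=\mathbb E|\partial x|\le m/2$. Call $x$ *typical* if $\big||\partial x|-\mu\big|\le s$. Changing one input changes $|\partial x|$ by at most 8. By the bounded differences inequality,
$$\Pr(x\text{ is not typical})\le\eta:=2\exp(-s^2/32n).$$

For each $Y\subseteq[m]$ with $|Y|\ge\mu-s$, define
$$\Omega_Y:=\{x\mid x\text{ is typical and }\partial x=1\text{ on }Y\}.$$
If $x,x'\in\Omega_Y$, then $\partial x$ and $\partial x'$ each have at most $2s$ ones outside $Y$, so $|\partial(x+x')|\le4s$. By (a), either $|x+x'|\le2s$ or $|x+x'|>r$. Since $4s\le r$, the relation $|x+x'|\le2s$ is an equivalence relation on $\Omega_Y$. Call its classes the *clusters* of $\Omega_Y$.

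The graph $D$ has the $n$ inputs as vertices, together with one *output* for each $Y$ and each cluster of $\Omega_Y$. The parents of that output are $\mathrm{nb}(Y)$, and there are no other edges. Thus $D$ is transitive, has height at most two, and has at most $n\le d$ parents per vertex. Under $P$, the input $x$ is uniform and each output is the indicator that $x$ lies in its cluster.

**Fact 1.** For every set $A_0$ of inputs there is a function $g^{A_0}(x_{A_0})$ that gives the values of all outputs with parents in $A_0$, except with probability $\varepsilon:=2\eta+e^{-r/8}$.

**Proof.** Obtain $x'$ from $x$ by resampling the inputs outside $A_0$, and put $z=x+x'$. Suppose that $x$ and $x'$ are both typical, and that they give different values to an output indexed by $Y$, where $\mathrm{nb}(Y)\subseteq A_0$. Since $\partial x=\partial x'$ on $Y$, both points lie in $\Omega_Y$, in different clusters. Therefore
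$$|z|>r,\qquad|\partial z|\le4s. \tag{3.1}$$

This is impossible if at most $r$ inputs lie outside $A_0$. Otherwise, choose $r$ such inputs and condition on all other coordinates of $z$. The remaining $r$ coordinates are uniform. Two completions that satisfy (3.1) differ by a vector $u$ with $|u|\le r$ and $|\partial u|\le8s$, so $|u|\le4s\le r/4$ by (a). All such completions therefore lie in one Hamming ball of radius $r/4$ in $\mathbb F_2^r$, which has probability at most $e^{-r/8}$.

Hence $x$ and $x'$ give the same values to all the outputs in question, except with probability $\varepsilon$. Now fix the resampled coordinates at a value for which this bound holds. ∎

**Fact 2.** $\delta_D(P)\le3\varepsilon$.

**Proof.** Let $A,B$ be ancestral, and let $A_0,B_0$ be their sets of inputs. Replace the outputs in $A\cap B$, $A\setminus B$, and $B\setminus A$ by the values prescribed by $g^{A_0\cap B_0}$, $g^{A_0}$, and $g^{B_0}$, respectively. This changes the distribution by at most $3\varepsilon$ in total variation.

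After the change, $X_A$ is a function of $x_{A_0}$ and $X_B$ is a function of $x_{B_0}$. Conditioning on $X_{A\cap B}$ is the same as conditioning on $x_{A_0\cap B_0}$. The inputs are independent, so $A\perp B\mid A\cap B$. Apply (A.1) and Lemma 2.1. ∎

**Fact 3.** $e_D(P)\ge1-(\eta+2^{-m})^{1/2}$.

**Proof.** Let $Q\in\mathbf M(D)$ have input marginal $Q_0$. Let $q(x)$ be the probability that its output kernels, at input $x$, produce all the values prescribed by $P$. By the Cauchy–Schwarz inequality,
$$1-H(P,Q)=\sum_x\sqrt{2^{-n}Q_0(x)q(x)}\le(\mathbb E\,q(x))^{1/2}.$$

Let $x$ be typical, and let $Y$ be the support of $\partial x$. Then $x\in\Omega_Y$ and $|Y|\le2m/3$. By (b), the space
$$Z_Y:=\{z\mid\partial z=0,\ z=0\text{ on }\mathrm{nb}(Y)\}$$
has dimension at least $m$. By (a), its nonzero members have weight greater than $r$. So the points of $x+Z_Y$ lie in distinct clusters of $\Omega_Y$, and $P$ prescribes distinct values at these points for the vector of outputs indexed by $Y$.

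But these points agree on $\mathrm{nb}(Y)$, so under $Q$ that vector has the same conditional law at each of them. Hence $\sum_{z\in Z_Y}q(x+z)\le1$. The cosets $x+Z_Y$ partition the typical points, and it follows that $\mathbb E\,q\le\eta+2^{-m}$. ∎

The quantities $\eta$, $\varepsilon$, and $2^{-m}$ are all $e^{-\Omega(d)}$. Finally, mix $P$ with a sufficiently small multiple of the uniform distribution. By (A.1) this changes $\delta_D$ and $e_D$ by arbitrarily little, and it makes $P$ strictly positive. ∎

## 4. An Agreement Theorem for LCI Distributions.

In this section $Q$ is a distribution on $\boldsymbol X_I$ that satisfies the lattice statements of an ADG with vertex set $I$. Fix $d\ge1$, and let $\mathcal S$ be the family of ancestral sets of size at most $d$.

For each $j$ in a finite set $J$, let $S_j\in\mathcal S$, and let $R^j$ be a Markov kernel from $\boldsymbol X_I$ to a standard Borel space. For ancestral $A$, define
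$$\Delta_A(x,y):=\sum_{j:\,S_j\subseteq A}H(R^j_x,R^j_y).$$
Let $Q_A$ be the law of a pair $(X,Y)$ with $X\sim Q$ and $Y\sim Q(\cdot\mid X_A)$. This law is symmetric.

**Theorem 4.1.** Suppose that $\int\min(1,\Delta_A)\,dQ_A\le\varepsilon$ for every ancestral $A$. Then there are kernels $\bar R^j_x$, each depending only on $x_{S_j}$, such that
$$\int\min\Big(1,\sum_{j\in J}H(R^j_x,\bar R^j_x)\Big)\,dQ(x)\le Cd^2\,16^d\,\varepsilon .$$

We first prove a maximal inequality. Norms are those of $L^2(Q)$, and $E_A$ denotes conditional expectation given $X_A$. The lattice statements say that
$$E_AE_B=E_{A\cap B}\quad\text{for ancestral }A,B.$$

This yields a lattice version of the Efron–Stein (1981) decomposition; compare Andersson (1990). For ancestral $T$, let $\mathcal H_T$ consist of the functions in the range of $E_T$ that are orthogonal to the range of $E_{T'}$ for every ancestral $T'\subsetneq T$. On $\mathcal H_T$, the operator $E_A$ is the identity if $T\subseteq A$, and otherwise equals $E_{A\cap T}=0$. The spaces $\mathcal H_T$ are therefore orthogonal, and by induction on $|T|$ they span $L^2(Q)$. We write $g=\sum_Tg_T$ accordingly.

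For $W\subseteq I$, let $W^\circ$ be the largest ancestral subset of $W$. Given $S\in\mathcal S$ and $\rho\in[0,1]$, let $W$ contain $S$, and let it contain each other vertex independently with probability $\rho$. Define $U_{S,\rho}$ to be the average of $E_{W^\circ}$. An ancestral set lies in $W^\circ$ if and only if it lies in $W$, so
$$U_{S,\rho}\,g=\sum_T\rho^{|T\setminus S|}g_T. \tag{4.1}$$
In particular, $U_{S,0}=E_S$ and $U_{S,\rho}U_{S,\rho'}=U_{S,\rho\rho'}$.

**Lemma 4.1.** For all $\rho\in[0,1]$ and $g\in L^2(Q)$,
$$\Big\|\max_{S\in\mathcal S}|U_{S,\rho}g|\Big\|^2\le2^d\|g\|^2,\qquad\Big\|\max_{S\in\mathcal S}|(U_{S,\rho}-E_S)g|\Big\|^2\le2^d(d+1)\rho\,\|g\|^2 .$$

**Proof.** For arbitrary $Z\subseteq T$, put $w(Z,T)=(1-\rho)^{|Z|}\rho^{|T\setminus Z|}$. These weights sum to 1 over $Z\subseteq T$, and to $\rho^{|T\setminus S|}$ over $Z\subseteq S\cap T$. Hence
$$U_{S,\rho}g=\sum_{Z\subseteq S}\phi_Z,\qquad\text{where }\phi_Z:=\sum_{T\supseteq Z}w(Z,T)g_T .$$
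By the Cauchy–Schwarz inequality, $\max_S|U_{S,\rho}g|^2\le2^d\sum_{|Z|\le d}\phi_Z^2$. The expectation of the right side is
$$2^d\sum_T\|g_T\|^2\sum_{Z\subseteq T,\ |Z|\le d}w(Z,T)^2\le2^d\|g\|^2 .$$

For the second inequality, replace $w(Z,T)$ by $w(Z,T)-1\{Z=T\}$. Each weight with $Z\ne T$ is at most $\rho$, so these terms contribute at most $\rho$ to the inner sum. The term $Z=T$ occurs only if $|T|\le d$, and then contributes $(1-(1-\rho)^{|T|})^2\le d\rho$. ∎

**Proof of Theorem 4.1.** Put $\ell=2d+10$ and $\rho=2^{-\ell}$.

An *$S$-step* from $x$ is made as follows. Choose $W\supseteq S$, containing each other vertex with probability $1/2$. Put $A=W^\circ$, and move to $y\sim Q(\cdot\mid x_A)$. Call the step *bad* if $\Delta_A(x,y)>1$. An $S$-step preserves $x_S$, is reversible with respect to $Q$, and has transition operator $U_{S,1/2}$. It is an $\emptyset$-step conditioned on the event $S\subseteq A$, which has probability at least $2^{-d}$.

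Let $\beta(x)$ be the probability that an $\emptyset$-step from $x$ is bad. By hypothesis, $\|\beta\|^2\le\int\beta\,dQ\le\varepsilon$. For every $S\in\mathcal S$, the probability that a walk of $\ell$ successive $S$-steps from $x$ contains a bad step is at most
$$b(x):=2^d\sum_{i=0}^{\ell-1}\max_{S'\in\mathcal S}U_{S',2^{-i}}\beta(x).$$
Lemma 4.1 gives $\|b\|^2\le\ell^2\,8^d\varepsilon$.

We now enlarge $b$ by the iteration of Rubio de Francia (1984). The operator
$$\Phi g:=\max_{S\in\mathcal S}|(U_{S,\rho}-E_S)g|$$
is sublinear, and $\|\Phi g\|\le\|g\|/32$ by Lemma 4.1. Hence $f:=\sum_{k\ge0}(16\Phi)^kb$ satisfies
$$f\ge b,\qquad\|f\|\le2\|b\|,\qquad\Phi f\le f/16 .$$
Define
$$G:=\{f\le1/8\},\qquad G_S:=G\cap\{E_Sf\le1/128\}.$$
By Chebyshev's inequality and Lemma 4.1,
$$Q\Big(\bigcup_{S\in\mathcal S}G_S^{\,c}\Big)\le(64+128^2\,2^d)\|f\|^2\le C\ell^2\,16^d\varepsilon. \tag{4.2}$$

Fix $S\in\mathcal S$, and let $Y_0,\dots,Y_\ell$ be a walk of $S$-steps with $Y_0\sim Q$. Let $\Gamma$ be the event that $Y_0,Y_\ell\in G_S$ and that no step is bad. This event is invariant under time reversal.

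**Fact 1.** $\Pr(\Gamma\mid Y_0)\ge3/4$ on $\{Y_0\in G_S\}$.

**Proof.** A bad step occurs with probability at most $b\le f\le1/8$. The walk preserves $E_Sf$, so it ends outside $G_S$ only if it ends outside $G$. This has probability at most
$$8U_{S,\rho}f\le8E_Sf+8\Phi f\le8E_Sf+f/2\le1/8 .\qquad∎$$

Where $E_Sf\le1/128$ we have $Q(G\mid X_S)\ge15/16$. There, given $X\sim Q$, draw $X'$ from $Q(\cdot\mid X_S,G)$. Elsewhere draw $X'$ from $Q(\cdot\mid X_S)$.

**Fact 2.** For every bounded measurable $\varphi$,
$$\mathbb E\big[1_{G_S}(X)(\varphi(X)-\varphi(X'))^2\big]\le4\ell^2\,\mathbb E\big[(\varphi(Y_0)-\varphi(Y_1))^2\,1\{\text{step 1 is not bad}\}\big].$$

**Proof.** Put $\psi=(\varphi-\mathbb E[\varphi(X')\mid X_S])\,1_{G_S}$. The left side equals $2\|\psi\|^2$. Also $E_S\psi=0$, so (4.1) gives $\mathbb E[\psi(Y_0)\psi(Y_\ell)]\le\rho\|\psi\|^2$.

By Fact 1, reversibility, and the Cauchy–Schwarz inequality,
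$$\mathbb E[\psi(Y_0)^21_\Gamma]\ge\tfrac34\|\psi\|^2,\qquad\big|\mathbb E[\psi(Y_0)\psi(Y_\ell)1_{\Gamma^c}]\big|\le\tfrac14\|\psi\|^2 .$$
On $\Gamma$ we have $\varphi(Y_0)-\varphi(Y_\ell)=\psi(Y_0)-\psi(Y_\ell)$. Consequently
$$\mathbb E[(\varphi(Y_0)-\varphi(Y_\ell))^21_\Gamma]\ge\big(\tfrac32-2\rho-\tfrac12\big)\|\psi\|^2\ge\tfrac12\|\psi\|^2 .$$
The squared difference is at most $\ell$ times the sum of the $\ell$ squared increments. On $\Gamma$ no step is bad, and the walk is stationary. This proves the claim. ∎

Now take $S=S_j$. Apply Fact 2 to $\varphi(x)=R^j_x(F)^{1/2}$, sum over the cells $F$ of a finite partition, and refine the partition. By (A.2), Fact 2 remains true with $H(R^j_x,R^j_y)$ in place of $(\varphi(x)-\varphi(y))^2$.

Define $\bar R^j_x:=\mathbb E[R^j_{X'}\mid X_{S_j}=x_{S_j}]$. By the convexity of $H$,
$$\int_{G_{S_j}}H(R^j_x,\bar R^j_x)\,dQ\le4\ell^2\,2^d\,\mathbb E\big[1\{S_j\subseteq A\}\,H(R^j_X,R^j_Y)\,1\{\Delta_A(X,Y)\le1\}\big],$$
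where $(X,A,Y)$ is a stationary $\emptyset$-step. The sum of the right sides over $j$ is
$$4\ell^2\,2^d\,\mathbb E[\Delta_A1\{\Delta_A\le1\}]\le4\ell^2\,2^d\varepsilon .$$
On the exceptional set in (4.2), bound the truncated sum by 1. This completes the proof of Theorem 4.1. ∎

## 5. Stability of LCI Models.

**Theorem 5.1.** Let $D$ be a TADG of height $h$ in which every vertex has at most $d\ge1$ parents. Then
$$\kappa(D)\le C\,(Cd^2\,16^d)^{h-1}.$$
In particular, $\kappa(D)\le2^{O(dh)}$, and hence $\kappa(D)\le2^{O(d^2)}$.

**Proof.** Fix $P$ and $\delta>\delta_D(P)$. Let $V_t$ consist of the vertices at which no directed path with more than $t$ vertices ends. Each $V_t$ is ancestral, and $V_h=V$. Let $e_t$ be the infimum of $H(P_{V_t},Q)$ over $Q\in\mathbf M(D_{V_t})$.

There are no edges within $V_1$, so every subset of $V_1$ is ancestral. Lemmas 2.1 and A.2 give $e_1\le200\delta$. It now suffices to prove, for $2\le t\le h$, that
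$$e_t\le Cd^2\,16^d(\delta+e_{t-1}). \tag{5.1}$$

Put $I=V_{t-1}$ and $J=V_t\setminus I$. The parents of each $j\in J$ lie in $I$. By transitivity, $S_j:=\mathrm{pa}(j)$ is *ancestral*. Write $P_{V_t}=\pi\otimes K$, where $\pi$ is the law of $X_I$ and $K$ is the conditional law of $X_J$.

*Step 1: making the new layer conditionally independent.* For $J'\subseteq J$, the sets $I\cup J'$ and $I\cup(J\setminus J')$ are ancestral, with intersection $I$. By Lemmas 2.1 and A.1, there is a kernel that is a product across this bipartition of $J$ and whose mean distance from $K$ under $\pi$ is at most $4\delta$.

Average over $J'$, and apply Lemma A.2 at each $x$. We obtain a product kernel $R_x=\bigotimes_{j\in J}R^j_x$ with
$$\int H(K_x,R_x)\,d\pi\le C\delta. \tag{5.2}$$
The kernel can be chosen measurably. Indeed, $H$ is a Borel function on pairs of probability measures, so the Jankov–von Neumann selection theorem (Kechris (1995), Theorem 18.1) applies. We then modify the selection on a $\pi$-null set to make it Borel.

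*Step 2: verifying agreement.* For ancestral $A\subseteq I$, put $J(A)=\{j\in J\mid S_j\subseteq A\}$. The sets $A\cup J(A)$ and $I$ are ancestral, with intersection $A$. By Lemmas 2.1 and A.1, together with (5.2), there is a kernel $L^A_x$ depending only on $x_A$ such that
$$\int H\Big(\bigotimes_{j\in J(A)}R^j_x,\ L^A_x\Big)\,d\pi\le C\delta .$$

Let $e>e_{t-1}$, and choose $Q\in\mathbf M(D_I)$ with $H(\pi,Q)\le e$. By (A.5), the last integral is at most $C(\delta+e)$ when $\pi$ is replaced by $Q$. Under $Q_A$, both coordinates have law $Q$ and give the same value to $L^A$. The triangle inequality and (A.4) therefore yield
$$\int\min(1,\Delta_A)\,dQ_A\le C(\delta+e).$$

*Step 3: removing the non-parents.* The distribution $Q$ satisfies the lattice statements of $D_I$. Theorem 4.1 and (A.4) thus provide a kernel $\bar R=\bigotimes_j\bar R^j$, with $\bar R^j$ depending only on $x_{\mathrm{pa}(j)}$, such that
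$$\int H(R_x,\bar R_x)\,dQ\le Cd^2\,16^d(\delta+e).$$
The distribution $Q\otimes\bar R$ belongs to $\mathbf M(D_{V_t})$. By (A.1) and (A.3),
$$e_t\le3\big[H(\pi\otimes K,\pi\otimes R)+H(\pi,Q)+H(Q\otimes R,Q\otimes\bar R)\big]\le Cd^2\,16^d(\delta+e).$$
Letting $e\downarrow e_{t-1}$ proves (5.1). ∎

**Corollary 5.1.** Fix $h\ge2$. As $d\to\infty$, the supremum of $\kappa(D)$ over TADGs with height at most $h$ and at most $d$ parents per vertex is $2^{\Theta(d)}$.

**Proof.** Combine Theorems 3.1 and 5.1. ∎

**Remark 5.1.** Theorem 5.1 applies to any ADG that passes the forbidden-configuration test of [AMPT], Theorem 6.1. Here $d$ and $h$ are computed from the equivalent TADG produced by their Orientation Algorithm.

**Remark 5.2.** Without a restriction on the height, our bounds place the supremum between $2^{\Omega(d)}$ and $2^{O(d^2)}$. We have not determined the correct exponent in that case.

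## 6. A Characterization of Transitivity.

For an ancestral set $A$ of an ADG $D$, the *replicate* $D^{A,N}$ is formed from $N$ disjoint copies of $D$ by identifying all copies of each vertex in $A$. It describes $N$ units that share the variables in $A$. Every vertex has all its ancestors within a single copy. Replication therefore preserves the height, the maximum number of parents, and transitivity.

**Theorem 6.1.** An ADG $D$ is transitive if and only if $\sup_{A,N}\kappa(D^{A,N})<\infty$. If $D$ is not transitive, there is an ancestral set $A$ such that $\kappa(D^{A,N})\ge N/24$ for all $N$.

The proof rests on one example. Let $T_N$ be the tree with edges $a\to b_k\to c_k$, $k=1,\dots,N$. No vertex of $T_N$ has more than one parent, and its height is three.

**Proposition 6.1.** There is a distribution $P$ on finite state spaces with $\delta_{T_N}(P)\le1/(2N)$ and $e_{T_N}(P)\ge1/48$.

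**Proof.** Let $a$ be a fair bit. Given $a$, let all other variables be independent, each equal either to $a$ or to an erasure symbol $*$. Each $b_k$ equals $a$ with probability $1/2$, and each $c_k$ equals $a$ with probability $1/N$.

The tree has no immoralities, so its separation statements are those of the undirected tree. Consider such a statement $A\perp B\mid S$. If $a\in S$, it holds exactly.

Otherwise put $J=\{k\mid b_k\in S\}$. Modify $P$ by erasing all $c_k$, $k\in J$, whenever all $b_k$, $k\in J$, are erased. The change in total variation is at most
$$2^{-|J|}|J|/N\le1/(2N).$$
In the modified distribution, condition on $b_J$. Either $a$ is then determined, or $c_J$ is constant. In both cases the variables $c_k$, $k\in J$, are mutually independent and jointly independent of the remaining variables.

After $S$ is deleted from the tree, every vertex other than these $c_k$ lies in the component of $a$. One of $A$ and $B$ therefore consists entirely of variables $c_k$ with $k\in J$, and the statement holds for the modified distribution. This proves the first inequality.

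For the second, let $Q\in\mathbf M(T_N)$. Let $K_x$ and $K'_x$ be the conditional laws of $(c_1,\dots,c_N)$ given $x=(a,b_1,\dots,b_N)$, under $P$ and $Q$ respectively. We take $K'$ to be the product of the kernels $b_k\to c_k$. Obtain $x^*$ from $x$ by flipping $a$ and every unerased $b_k$. Under $P$, $x^*$ has the same law as $x$.

Let $F=\{k\mid b_k=*\}$. The marginals of $K'_x$ and $K'_{x^*}$ on $c_F$ coincide. The corresponding marginals of $K_x$ and $K_{x^*}$ are at distance $1-(1-1/N)^{|F|}$. Hence
$$1-(1-1/N)^{|F|}\le2H(K_x,K'_x)+2H(K_{x^*},K'_{x^*}).$$
Taking expectations and applying Lemma A.1, we find
$$16H(P,Q)\ge1-(1-1/2N)^N\ge1-e^{-1/2}>1/3 .\qquad∎$$

**Proof of Theorem 6.1.** If $D$ is transitive, Theorem 5.1 bounds $\kappa$ uniformly over its replicates.

Otherwise $D$ has an induced subgraph $a\to b\to c$. Take $A=\mathrm{an}(a)$. Then $T_N$ is an induced subgraph of $D^{A,N}$. Give every vertex outside this subgraph a one-point state space. The models of the two graphs then coincide.

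Moreover, each separation statement of $D^{A,N}$ restricts to a trivial statement or to a separation statement of $T_N$. This is because the relevant moral graph for $T_N$ is a subgraph of the one for $D^{A,N}$. Proposition 6.1 now gives $\kappa(D^{A,N})\ge N/24$. ∎

**Remark 6.1.** The tree $T_N$ has $2N+1$ vertices. The general bound $\kappa(D)=O(|V|)$ is therefore of the correct order, even for trees of height three with at most one parent per vertex.

## Appendix: Hellinger Distance.

The following properties are standard. Here $\pi\otimes K$ denotes the joint law with marginal $\pi$ and conditional kernel $K$.

**(A.1)** $\sqrt H$ is a metric, and $H$ is at most the total variation distance.

**(A.2)** $H$ is jointly convex and does not increase under measurable maps. It is the increasing limit of its values on any refining sequence of finite partitions that generates the $\sigma$-field.

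**(A.3)** $H(\pi\otimes K,\pi\otimes K')=\int H(K_x,K'_x)\,d\pi$, and $H(\pi\otimes K,\pi'\otimes K)=H(\pi,\pi')$.

**(A.4)** Since $1-H$ is multiplicative over products,
$$\tfrac12\min\Big(1,\sum_jH(P_j,Q_j)\Big)\le H\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)\le\min\Big(1,\sum_jH(P_j,Q_j)\Big).$$

**(A.5)** If $0\le\varphi\le1$, then $\int\varphi\,dQ\le2\int\varphi\,dP+4H(P,Q)$.

**Lemma A.1.** If $P=\pi\otimes K$ and $Q=\pi'\otimes K'$, then $\int H(K_x,K'_x)\,d\pi\le4H(P,Q)$.

**Proof.** By (A.2) and (A.3), $H(Q,\pi\otimes K')=H(\pi',\pi)\le H(P,Q)$. Apply the triangle inequality to $P$, $Q$, and $\pi\otimes K'$. ∎

We also use Theorem 1 and Lemma 2 of Harrow and Montanaro (2013), which give the following. Let $\psi$ be a unit vector in a tensor product of finite-dimensional Hilbert spaces indexed by a finite set $J$. Let $1-\epsilon$ be its largest squared overlap with a product unit vector, and let $\sigma_{J'}$ be its reduced density matrix on $J'\subseteq J$. Then
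$$2^{-|J|}\sum_{J'\subseteq J}\operatorname{tr}\sigma_{J'}^2\le1-\tfrac{11}{512}\,\epsilon. \tag{A.6}$$

**Lemma A.2.** Let $\nu$ be a distribution on a finite product of standard Borel spaces indexed by $J$. Let $\theta_{J'}$ be the defect of $J'\perp J\setminus J'$ under $\nu$, and let $\theta$ be the average of $\theta_{J'}$ over all $J'\subseteq J$. Then there is a product distribution $\nu'$ with $H(\nu,\nu')\le200\,\theta$.

**Proof.** Suppose first that the spaces are finite, and take $\psi=\sqrt\nu$. Across the bipartition determined by $J'$, the largest singular value of $\psi$ is at least $1-\theta_{J'}$. Hence
$$\operatorname{tr}\sigma_{J'}^2\ge(1-\theta_{J'})^4\ge1-4\theta_{J'},$$
and (A.6) gives $\epsilon\le200\theta$. Replace the entries of an optimal product vector by their absolute values. This does not decrease the overlap with $\psi$, and it produces the square root of a product distribution $\nu'$. Then $1-H(\nu,\nu')\ge\sqrt{1-\epsilon}\ge1-\epsilon$.

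In general, identify each space with a Borel subset of $\{0,1\}^{\mathbb N}$, and truncate every coordinate to its first $k$ digits. Truncation does not increase the defects, so the finite case provides product distributions $\nu'_k$. Along a subsequence, all their finite-dimensional marginals converge to those of a product distribution $\nu'$. By (A.2), $H(\nu,\nu')\le200\theta$. Finally, map each factor back to the original space by a Borel retraction, and apply (A.2) once more. ∎
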